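# Transformed Mean Residual Life Model with Unknown Link and Limited Follow-up under Case-cohort Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression methods for mean residual life usually require a specified link function and a follow-up that covers the whole support of the survival time. We show that both requirements can be dropped at once. In the transformed mean residual life model with unknown link, unknown baseline and a continuous covariate, life expectancy is identified from an arbitrarily short follow-up if and only if the covariates do not act on the hazard as a shift of age. For every sufficiently smooth nonlinear baseline, we construct a case-cohort estimator of life expectancy that is root-$n$ consistent and asymptotically normal, with an estimable variance. It is semiparametrically efficient for full cohort data. For linear baselines, no regular root-$n$ estimator exists.

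## 1. Introduction

The mean residual life $m(t|Z)=E(T-t\mid T>t,Z)$ is the remaining life expectancy of a subject with covariates $Z$ who is alive at time $t$. Its regression analysis began with the proportional model of Oakes and Dasu (1990), studied further by Maguluri and Zhang (1994), Oakes and Dasu (2003), Chen et al. (2005) and Chen and Cheng (2005). Chen and Cheng (2006) introduced an additive model. Both belong to the transformed class of Sun and Zhang (2009),
$$
m(t|Z)=g\{m_0(t)+\beta^\top Z\},\tag{1}
$$
in which the baseline $m_0$ is unknown and the link $g$ is specified by the analyst.

For rare events, the case-cohort design of Prentice (1986) saves cost by measuring covariates only on the cases and on a random subcohort. Ma, Shi and Zhou (2017) developed the proportional model under this design, and Jin et al. (2020) treated a family of links.

Like the full cohort methods before them, Ma, Shi and Zhou assume that the support of the censoring time extends as far as that of $T$. They point out that this can fail under short follow-up. It is especially hard to defend in case-cohort studies, which typically end while most subjects are event-free. Their own example has 56 events among 679 workers. Zhao et al. (2023) acknowledge the same limitation. Mansourvar et al. (2015) avoid it by changing the target to a restricted mean.

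The obstacle is easy to describe. The hazard function is
$$
\lambda(t|z)=\{1+\partial_t m(t|z)\}/m(t|z).\tag{2}
$$
If $S(t|z)$ is the survival function and $c(z)\ge0$ is arbitrary, adding $c(z)/S(t|z)$ to $m(t|z)$ leaves (2) unchanged during follow-up. Life expectancy is therefore not identified without a model, nor in the index model $m(t,\beta^\top z)$ of Zhao et al. (2020). A known exponential link removes this freedom for an elementary reason: differences between hazards are then proportional to the reciprocal of the baseline mean residual life. But that argument rests on a parametric form that is seldom known.

In this paper, the link in (1) is unknown. The coefficients are constant in time, and the model says only that time and the linear predictor combine additively on *some* scale. We prove that life expectancy is then identified from any positive length of follow-up, with exactly one exception, the *age shift*
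$$
\lambda(t|z)=\lambda_0(t+\kappa^\top z).\tag{3}
$$
We also determine when $m(t|z)$, at a single time and covariate value, can be estimated at the parametric rate. This happens exactly when $m_0$ is nonlinear.

Unknown links have been studied for directly observed regression functions (Horowitz and Mammen, 2007). Root-$n$ estimation of unknown functions also occurs in transformation models (Horowitz, 1996). The new difficulty here is that the regression function depends on a tail that is never observed. Our estimator combines the case-cohort weights used by Ma, Shi and Zhou, the least squares contrast for intensities (Reynaud-Bouret, 2006), and a one-step correction, which we analyse through Riesz representers as in Shen (1997). The main new ingredients are the identification theorem and a stability inequality for the map from hazard to life expectancy.

Section 2 presents the estimator and the theorems. Section 3 gives examples that mark their limits. Section 4 contains some remarks, and all proofs are in the Appendix.

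## 2. Estimating Equations and Theoretical Results

Follow-up ends at a fixed time $\tau>0$, so the censoring time satisfies $C\le\tau$. Model (1) is assumed only for $0\le t\le\tau$, and integrals in $t$ are over this interval unless limits are shown.

Write $Z=(U,W^\top)^\top\in\mathbb R^d$, where $U$ is a continuous covariate with nonzero coefficient. The vector $W$ may be discrete, continuous or absent. Because $g$ is unknown and may increase or decrease, we normalize $\beta=(1,\gamma^\top)^\top$ and $m_0(0)=0$. For $\theta=(g,m_0,\gamma)$ and $x=m_0(t)+\beta^\top z$, put
$$
m_\theta(t|z)=g(x),\qquad \lambda_\theta(t|z)=\{1+m_0'(t)g'(x)\}/g(x).
$$
Whenever both are positive, they come from a genuine lifetime distribution, obtained for instance by keeping $m_0$ constant after $\tau$. The true parameter is $\theta_*$, and we omit the subscript $\theta$ at $\theta_*$.

For a cohort of $n$ independent subjects, let $\delta_i=I(T_i\le C_i)$, $N_i(t)=\delta_iI(T_i\le t)$ and $Y_i(t)=I(T_i\wedge C_i\ge t)$. The martingale $M_i$ is given by $dM_i=dN_i-Y_i\lambda(t|Z_i)dt$. A subcohort of size $\tilde n$ is drawn without replacement, independently of the data, with membership indicators $\xi_i$. The covariate $Z_i$ is observed when $\delta_i=1$ or $\xi_i=1$. Set
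$$
\hat p=\tilde n/n,\qquad \pi_i=\delta_i+(1-\delta_i)\xi_i/\hat p,\qquad \mathbb P_nX=n^{-1}\sum_{i=1}^n\pi_iX_i .
$$

Let $H^s$ be the $L^2$ Sobolev space of integer order $s$, and define the Hilbert space
$$
\mathbb H=H^s[-L,L]\times\{\psi\in H^s[0,\tau]:\psi(0)=0\}\times\mathbb R^{d-1}.
$$
Let $D$ be the product of $[0,\tau]$ and a compact box containing the covariate values. We fix a bounded, weakly closed set $\Theta\subset\mathbb H$ whose members satisfy $g\ge c$ and $|g'|\ge c$ on $[-L,L]$ for some $c>0$, and $|m_0(t)+\beta^\top z|\le L-1$ on $D$. The derivatives of $m_\theta$ and $\lambda_\theta$ in the direction $v=(\phi,\psi,b)\in\mathbb H$ are
$$
\dot m_\theta v=\phi(x)+g'(x)\{\psi(t)+b^\top w\},\qquad
A_\theta v=\frac{\partial_t(\dot m_\theta v)-\lambda_\theta\,\dot m_\theta v}{m_\theta}.
$$

The estimator has two steps. First, let $\tilde\theta$ minimize
$$
\mathbb P_n\int\{\lambda_\theta^2\,Y\,dt-2\lambda_\theta\,dN\}\tag{4}
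$$
over $\Theta$. A minimizer exists because $\Theta$ is compact in the $C^{s-1}$ topology. Write $\tilde\lambda=\lambda_{\tilde\theta}$ and $\tilde A=A_{\tilde\theta}$. In denominators, $\tilde\lambda$ is truncated below at $1/n$.

Second, define
$$
B_n(v,v')=\mathbb P_n\int\frac{\tilde Av\,\tilde Av'}{\tilde\lambda}\,Y\,dt+\frac1n\langle v,v'\rangle_{\mathbb H},
$$
and let $\hat v=(\hat\phi,\hat\psi,\hat b)$ solve the linear estimating equations
$$
B_n(\hat v,v)=\mathbb P_n\int\frac{\tilde Av}{\tilde\lambda}\,(dN-Y\tilde\lambda\,dt),\qquad v\in\mathbb H.\tag{5}
$$
The Riesz representation theorem gives a unique solution. The proposed estimators are
$$
\hat m=m_{\tilde\theta}+\dot m_{\tilde\theta}\hat v,\qquad \hat\gamma=\tilde\gamma+\hat b .
$$
They need no model for censoring and impose no boundary value on $m$ at $\tau$.

We use the following regularity conditions.

- **C1.** $T$ and $C$ are independent given $Z$, and $\Pr(C=\tau\mid Z)$ is bounded away from zero.
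- **C2.** The support of $Z$ is $\mathcal Z=J\times\mathcal W$, where $J$ is a nondegenerate compact interval and $\mathcal W$ is compact.
- **C3.** The functions $g$ and $m_0$ are $C^4$. On an open interval containing $\mathcal X=\{m_0(t)+\beta^\top z:t\in[0,\tau],z\in\mathcal Z\}$, we have $g>0$ and $g'\ne0$. The hazard is positive on $[0,\tau]\times\mathcal Z$.
- **C4.** The density of $U$ given $W$ is bounded above and away from zero on $J$. The matrix $E\{\operatorname{var}(W\mid\beta^\top Z)\}$ is nonsingular. For some $c>0$, $\Pr(|W-w|\le r)\ge cr^{d-1}$ for all $w\in\mathcal W$ and $0<r\le1$.
- **C5.** $\theta_*\in\Theta$ and $s>5(d+4)$.
- **C6.** $\hat p\to p\in(0,1]$.

None of these conditions relates $\tau$ to the support of $T$, and the event probability may be arbitrarily small. Identification needs only C1–C3. We call a quantity *identified* if it has the same value at all parameters that satisfy C3 and give the same distribution of the data.

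**Theorem 1.** *Suppose C1–C3 hold.*

*(i) If $m_0$ is nonlinear on $[0,\tau]$, or if $m_0\equiv0$, then $m(t|z)$ is identified on $[0,\tau]\times\mathcal Z$, and so is $m_0$. If also $E\{\operatorname{var}(W\mid\beta^\top Z)\}$ is nonsingular, then $\beta$ and the restriction of $g$ to $\mathcal X$ are identified.*

*(ii) If $m_0(t)=a_0t$ with $a_0\neq0$, then $m(t|z)$ is not identified at any point. The distribution of the data is compatible with arbitrarily large values of it.*

*(iii) Case (ii) occurs if and only if the hazard has the form (3) on $[0,\tau]\times\mathcal Z$.*

The proof that $m$ is identified treats each value of $W$ separately. It therefore remains valid when the link and the baseline depend arbitrarily on $W$. With two continuous covariates, the linear predictor can be dropped as well, so that no parametric component remains.

**Corollary 1.** *Let C1 hold and let $\mathcal Z$ be a box in $\mathbb R^d$, $d\ge2$. Consider the model*
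$$
m(t|z)=g\{m_0(t)+\mu_1(z_1)+\dots+\mu_d(z_d)\},
$$
*where all functions are unknown, C3 holds for this predictor, the $\mu_j$ are continuous, and $\mu_1,\mu_2$ have continuous nonvanishing derivatives. If $m_0$ is nonlinear, then $m(t|z)$ is identified on $[0,\tau]\times\mathcal Z$.*

We return to model (1). Fix points $(t_1,z_1),\dots,(t_l,z_l)$ of $[0,\tau]\times\mathcal Z$ whose $U$-coordinates are interior to $J$. The target is
$$
\vartheta=(\gamma^\top,m(t_1|z_1),\dots,m(t_l|z_l))^\top,
$$
with estimator $\hat\vartheta$. Let $\ell(v)$ and $\tilde\ell(v)$ be the derivatives of $\vartheta$ in the direction $v$ at $\theta_*$ and at $\tilde\theta$. For functions of $(t,z)$, define
$$
\langle f_1,f_2\rangle=E\int f_1f_2\,\lambda^{-1}Y\,dt,\qquad \|f\|^2=\langle f,f\rangle .
$$
Statements about vectors of functions are understood componentwise.

**Theorem 2.** *Suppose C1–C6 hold and $m_0$ is nonlinear on $[0,\tau]$.*

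*(i) There is a unique $f$ in the closure of $A\mathbb H$ such that $\ell(v)=\langle f,Av\rangle$ for all $v\in\mathbb H$.*

*(ii) With $\eta=\int(f/\lambda)\,dM$, we have $\hat\vartheta-\vartheta=\mathbb P_n\eta+o_p(n^{-1/2})$. Hence $n^{1/2}(\hat\vartheta-\vartheta)$ converges in distribution to $N(0,\Sigma_1+\Sigma_2)$, where*
$$
\Sigma_1=E\eta^{\otimes2},\qquad \Sigma_2=\frac{1-p}{p}\operatorname{var}\{(1-\delta)\eta\}.
$$

*(iii) Let $\hat v_\ell$ solve $B_n(\hat v_\ell,v)=\tilde\ell(v)$ for all $v$, and put $\hat\eta=\int(\tilde A\hat v_\ell/\tilde\lambda)(dN-Y\tilde\lambda\,dt)$. Then $\Sigma_1+\Sigma_2$ is consistently estimated by*
$$
\mathbb P_n\hat\eta^{\otimes2}+\frac{1-\hat p}{\hat p}\Big[\mathbb P_n(1-\delta)\hat\eta^{\otimes2}-\{\mathbb P_n(1-\delta)\hat\eta\}^{\otimes2}\Big].
$$

Taking $t_1=0$ gives confidence intervals of length $O_p(n^{-1/2})$ for the unrestricted mean $E(T\mid Z=z_1)$.

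The next result concerns efficiency. It refers to the model with $g,m_0\in H^s$, without the restriction to $\Theta$, and with unspecified covariate and censoring distributions.

**Theorem 3.** *Suppose C1–C5 hold and the full cohort is observed.*

*(i) If $m_0$ is nonlinear, then $\Sigma_1$ is the semiparametric efficiency bound, and $\hat\vartheta$ attains it.*

*(ii) In that case, for any $a_0\ne0$, the bound for $m(t_1|z_1)$ is at least*
$$
\frac{\phi_0(x_1)^2}{\|\phi_0(x)\,g(x)^{-2}\{m_0'(t)/a_0-1\}\|^2},\qquad
\phi_0(x)=g(x)\exp\int_0^x\frac{dy}{a_0g(y)},
$$
*where $x_1=m_0(t_1)+\beta^\top z_1$.*

*(iii) If $m_0$ is linear, including $m_0\equiv0$, then $m(t_1|z_1)$ has no regular root-$n$ estimator.*

Part (ii) shows that the variance must diverge as an age shift is approached. It also gives a price for short follow-up. If $m_0'(0)\neq0$, the choice $a_0=m_0'(0)$ shows that the bound for $m(0|z_1)$ grows at least as fast as $\tau^{-3}$ when $\tau\to0$.

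## 3. Examples

**Example 1 (standard models).** The proportional and additive models have $g(x)=c_1e^{c_2x}$ and $g(x)=c_1+c_2x$. Ma, Shi and Zhou simulate from the proportional model with baseline mean residual life $D_1t+D_2$. For $D_1\ne0$, the function $m_0$ in (1) is a multiple of $\log(1+D_1t/D_2)$, which is nonlinear. If the continuous covariate has an effect, Theorem 1 applies to any follow-up that stops before the end of the support of $T$. The analyst need not know that the link is exponential.

**Example 2 (the exception).** A Cox model with Gompertz baseline, $\lambda(t|z)=\exp(c_0+c_1t+c_2z)$ with $c_1>0$, is an age shift. No finite follow-up identifies its life expectancy within (1).

**Example 3 (a continuous covariate is needed).** Let $Z\in\{0,1\}$, and let $m_0$ have a nonvanishing derivative and a range of length less than one. The two groups use disjoint parts of $g$. We may therefore add a small multiple of $1/S(t|1)$ to $m(t|1)$ and remain in the model, whatever the curvature of $m_0$.

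**Example 4 (Corollary 1 fails for $d=1$).** Fix $t_0>\tau$, let $z$ range over a compact interval above $9\cosh^2t_0$, and put
$$
r_1=\sinh(t_0-t),\qquad r_2=\cosh(t_0-t),\qquad R=(r_1^2+z)^{1/2}.
$$
Let $m^{(j)}=(1-r_j/R)^{-1}$ for $j=1,2$. We have $r_1'=-r_2$, $r_2'=-r_1$ and $\partial_tR=-r_1r_2/R$. By (2), these two different functions have the same positive hazard,
$$
\lambda=1-(r_1+r_2)/R-r_1r_2/R^2 .
$$
Yet, with $g(x)=\{1-(1+e^x)^{-1/2}\}^{-1}$,
$$
m^{(1)}=g(-2\log r_1+\log z),\qquad m^{(2)}=g\{-2\log r_2+\log(z-1)\},
$$
and both baselines are nonlinear.

The two functions also have the form $g_1\{\alpha(t)+\beta(t)z\}$ with the common link $g_1=g\circ\log$. The hazard is not an age shift, because $\partial_t\lambda/\partial_z\lambda$ is analytic for $z>0$ and is asymptotic to $2z$ as $z\to\infty$. Thus the characterization in Theorem 1 also fails for time-varying coefficients, even with a known link.

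## 4. Concluding Remarks

Outside age shifts, neither complete follow-up nor a specified link is needed for transformed mean residual life regression. The information about the unobserved tail comes from the additivity in (1). That assumption concerns unrestricted means, so data on $[0,\tau]$ can refute it but cannot verify it.

The limit theory is for a fixed parameter and is not uniform near age shifts. Theorem 3 shows that very short studies will need large samples. The smoothness order in C5 was chosen to keep the proof simple and has not been optimized. Efficiency is claimed only for the full cohort, and finite sample performance has not been studied here.

## 5. Appendix

Write $a=m_0'$, $h=1/g$, $k=g'/g$ and $q=k'/k$. Then $k\ne0$ and $h'=-kh\ne0$. For fixed $w$, subscripts $t$ and $u$ denote partial derivatives in the coordinates $(t,u)$. We have
$$
\lambda=h(x)+a(t)k(x),\qquad \lambda_u=k(aq-h),\qquad \lambda_t-a\lambda_u=a'k.\tag{6}
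$$
The symbol $\lesssim$ means inequality up to a constant.

### Proof of Theorem 1

Under C1, the subcohort data determine the continuous function $\lambda$ on $[0,\tau]\times\mathcal Z$. Conversely, this function and the law of $(C,Z)$ determine the law of the data. It therefore suffices to compare parameters with the same hazard. Fix $w\in\mathcal W$.

*Step 1. On a nonempty open set where $a'\ne0$, no identity $c_1\lambda_t+c_2\lambda_u=0$ holds with constants $(c_1,c_2)\ne0$.*

By (6), such an identity reads $(c_1a+c_2)\lambda_u=-c_1a'k$. The factor $c_1a+c_2$ cannot vanish, since that would force $c_1=c_2=0$. Hence $\lambda_u/k=a(t)q(x)-h(x)$ depends on $t$ only. Use $(t,x)$ as local coordinates. Differentiation in $x$ gives $a(t)q'(x)=h'(x)$, and differentiation in $t$ then gives $q'=0$. Thus $h'=0$, a contradiction.

*Step 2. Let a second parameter, marked by bars, have the same hazard. Then $\bar a=a$ on every open interval $I$ where $a'\neq0$.*

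Suppose not, and shrink $I$ so that $\bar a\ne a$ on it. If $\bar a$ were constant on $I$, then (6) for the second parameter would contradict Step 1. So we may also assume $\bar a'\ne0$ on $I$.

Let $y$ be the predictor of the second parameter. Then $\sigma=y-x$ depends only on $t$, with derivative $\bar a-a\ne0$. Hence $(x,y)$ are local coordinates. Moreover $a=P(\sigma)$ and $\bar a=Q(\sigma)$ for $C^3$ functions with $P'Q'\ne0$. Equality of the hazards becomes
$$
h(x)+P(y-x)k(x)=\bar h(y)+Q(y-x)\bar k(y).\tag{7}
$$
Differentiating in $x$, and then in $y$, gives
$$
h'=P'k-Pk'-Q'\bar k,\tag{8}
$$
$$
\bar k'=-\frac{Q''}{Q'}\bar k+\frac{P''}{Q'}k-\frac{P'}{Q'}k'.\tag{9}
$$
The left side of (9) depends only on $y$. One more differentiation in $x$ therefore gives
$$
\frac{P'}{Q'}k''=\Big(\frac{Q''}{Q'}\Big)'\bar k-\Big(\frac{P''}{Q'}\Big)'k+\Big\{\frac{P''}{Q'}+\Big(\frac{P'}{Q'}\Big)'\Big\}k'.\tag{10}
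$$

Now fix $\sigma$. Equations (9) and (10) form a linear differential system with constant coefficients for $(k(x),k'(x),\bar k(x+\sigma))$ on an interval. So $k$ and $\bar k$ are exponential polynomials there. By (8) and (7), so are $h$ and $\bar h$.

All four functions extend to entire functions of exponential type, and the identities $h'=-kh$ and $\bar h'=-\bar k\bar h$ persist on $\mathbb C$. Thus $h$ and $\bar h$ have no complex zeros. By Hadamard's factorization theorem, a zero-free entire function of exponential type is the exponential of an affine function. Consequently $k$ and $\bar k$ are constants, and $h(x)=ce^{-kx}$ with $ck\ne0$. But (8) now says that $h'$ is constant, a contradiction.

*Step 3. Proof of (i).* If $m_0$ is nonlinear, an interval $I$ as in Step 2 exists. On $I\times J$, the last identity in (6) gives $k(x)=\bar k(y)$, and the first then gives $h(x)=\bar h(y)$. So $m=\bar m$ there. Both functions solve the linear equation $m_t=\lambda m-1$, hence they agree for all $t\in[0,\tau]$.

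If $m_0\equiv0$, then $\lambda_t=0$ and $\lambda_u\ne0$. Step 1, applied to the second parameter, gives $\bar a'\equiv0$, and (6) gives $\bar a=0$. Hence $\bar m=1/\lambda=m$.

In both cases $m_0'=m_t/m_u$ is identified. At $t=0$ we have $g(\beta^\top Z)=\bar g(\bar\beta^\top Z)$. Since $\bar g$ is strictly monotone, $(\bar\gamma-\gamma)^\top W$ is a function of $\beta^\top Z$. The nonsingularity condition gives $\bar\gamma=\gamma$, and then $\bar g=g$ on $\mathcal X$.

*Step 4. Proof of (ii) and (iii).* Let $a\equiv a_0\neq0$. The hazard is the function $h+a_0k$ of $x=a_0t+\beta^\top z$, so (3) holds. Take a compact interval, contained in the interval of C3, with $\mathcal X$ in its interior. On it, choose a positive $C^3$ function $\lambda_1$ that equals $h+a_0k$ on $\mathcal X$, and set
$$
g_c(x)=g(x)+c\exp\Big\{a_0^{-1}\int^x\lambda_1(y)\,dy\Big\}.
$$
Then $1+a_0g_c'=\lambda_1g_c$ on $\mathcal X$, so the hazard does not depend on $c$. For all large $c$, the function $g_c$ is positive and $g_c'$ has the sign of $a_0$. This proves (ii).

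Conversely, (3) implies $\lambda_u=\kappa_1\lambda_t$, so $a'\equiv0$ by Step 1. The case $a\equiv0$ is excluded, because it gives $\lambda_t=0$ and $\lambda_u\ne0$. ∎

### Proof of Corollary 1

Write $\mu=\sum_j\mu_j(z_j)$. For two parameters with the same hazard, $\lambda=\Lambda(t,\mu)=\bar\Lambda(t,\bar\mu)$. Hence $\Lambda_\mu\mu_j'=\bar\Lambda_{\bar\mu}\bar\mu_j'$ for $j=1,2$.

Fix $z_2,\dots,z_d$ and put $u=\mu_1(z_1)$. By Step 1 above, $\Lambda_\mu\ne0$ on a dense subset of the points $(t,z_1)$ with $a'(t)\ne0$. By continuity,
$$
\bar\mu_1'(z_1)/\mu_1'(z_1)=\bar\mu_2'(z_2)/\mu_2'(z_2)
$$
for all $z_1$. So $\bar\mu_1$ is a nonconstant affine function of $u$. After rescaling the second predictor, both models are linear in $u$ with coefficient one, and Steps 2 and 3 apply. ∎

### Four lemmas

In this subsection the conditions of Theorem 2 are in force. Fix an open interval $I\subset[0,\tau]$ on which $|a|$ and $|a'|$ are bounded away from zero, and let $\omega=h(x)-a(t)q(x)$. For $v=(\phi,\psi,b)$, put $\chi=\phi/g'$ and
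$$
G=\dot mv/g'(x)=\chi(x)+\psi(t)+b^\top w .
$$
Since $g''/g'=k+q$, direct differentiation gives
$$
G_t-\omega G=Av/k,\qquad G_t-aG_u=\psi'(t).\tag{11}
$$

The first lemma is the infinitesimal form of Theorem 1.

**Lemma 1.** *Fix $w$. If $G=\chi(x)+\psi(t)$, with $\chi,\psi\in C^2$, satisfies $G_t=\omega G$ on $I\times J$, then $G=0$ there.*

*Proof.* We work on small rectangles in the coordinates $(t,x)$. The equation is
$$
\psi'+a(\chi'+q\chi)-h\chi=(h-aq)\psi.\tag{12}
$$
Differentiate in $x$ and divide by $h'$ to obtain $(1-aP)\psi=aQ-R$, where now
$$
P=q'/h',\qquad Q=(\chi'+q\chi)'/h',\qquad R=(h\chi)'/h' .
$$

Suppose $\psi'\ne0$ on some rectangle. Regard $\psi$ as a function of $a$. For each $x$, it coincides with the fractional linear function $(aQ-R)/(1-aP)$, which must be nonconstant. Thus $Q\ne PR$, and the three coefficients are determined by $\psi$. In particular, they do not depend on $x$. Integration gives
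$$
q=Ph+P_0,\qquad \chi=R+R_0g,\qquad \chi'+q\chi=Qh+Q_0 .
$$
Substituting the first two relations in the third yields
$$
R_0\,g\,(k+q)=(Q-PR)h+Q_0-RP_0 .
$$
Since $h$ is nonconstant, $R_0\ne0$. It follows that $k=\Pi(h)$ for a polynomial $\Pi$ of degree exactly two. Then $q=k'/k=-h\,\Pi'(h)$ also has degree two in $h$, which contradicts $q=Ph+P_0$.

Hence $\psi$ is constant, and we absorb it into $\chi$. Equation (12) becomes $a(\chi'+q\chi)=h\chi$. Since $a'\ne0$, both sides vanish, and so $\chi=0$. ∎

The second lemma is the stability inequality. It bounds a change of life expectancy at one point by the $L^2$ change of the hazard.

**Lemma 2.** *For all $v\in\mathbb H$,*
$$
\|\phi(x)\|+\|\psi\|_\infty+|b|+|\ell(v)|\lesssim\|Av\| .
$$

*Proof.* Fix $w$, put $e=Av/k$, and let $\|\cdot\|_2$ be the norm of $L^2([0,\tau]\times J)$. Solve the first equation of (11) in $t$, and average over starting times in $I$. This gives
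$$
\sup_t\|G(t,\cdot)\|_{L^2(J)}\lesssim\|G\|_{L^2(I\times J)}+\|e\|_2.\tag{13}
$$
Let $\zeta$ be smooth, compactly supported in the interior of $J$, with integral one. The second equation of (11) and integration by parts give
$$
\psi'(t)=\int_J(G_t\zeta+aG\zeta')\,du.\tag{14}
$$
By (11) and (14),
$$
\|G_t\|_2+\|\psi'\|_2+\|aG_u\|_2\lesssim\|G\|_2+\|e\|_2.\tag{15}
$$
All constants are uniform in $w$.

We claim that $\|G\|_{L^2(I\times J)}\lesssim\|e\|_2$, uniformly in $v$ and $w$. Otherwise there are $v_i$ and $w_i\to w$ with $\|G_i\|_{L^2(I\times J)}=1$ and $\|e_i\|_2\to0$. By (13) and (15), $G_i$ is bounded in $H^1(I\times J)$. By Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2$. Its limit $G$ has norm one and satisfies
$$
G_t=\omega G,\qquad G_t-aG_u=\rho(t),
$$
with $\rho$ given by the right side of (14).

The first equation gives $G=G_0(u)\exp\int^t\omega$ with $G_0\in H^1(J)$. Then (14) shows that $\rho$ is $C^3$. The second equation is now a linear differential equation for $G_0$, so $G_0$ is $C^3$. Thus $G$ is $C^3$. By the second equation, it is the sum of a function of $x$ and a primitive of $\rho$. Lemma 1 gives $G=0$, a contradiction.

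Combining the claim with (13) and (15), we obtain
$$
\sup_t\|G(t,\cdot)\|^2_{L^2(J)}+\|\psi'\|_2^2+\|a\chi'(x)\|_2^2\lesssim\|Av\|_2^2.\tag{16}
$$
By C1, C3 and C4, $\|\cdot\|$ is equivalent to the $L^2$ norm for $dt\,du\,dP_W$. Integrating (16) over $w$ therefore bounds $\|\psi\|_\infty$ and $\|G\|$ by a multiple of $\|Av\|$. It also gives
$$
b^\top E\{\operatorname{var}(W\mid\beta^\top Z)\}b\le E\{\chi(\beta^\top Z)+b^\top W\}^2=E\,G(0,Z)^2\lesssim\|Av\|^2 .
$$
This bounds $|b|$, and hence $\|\chi(x)\|$ and $\|\phi(x)\|$.

It remains to bound $\chi(x_1)$, where $x_1$ is the predictor at a target point $(t_1,u_1,w_1)$. The range of $m_0$ is a nondegenerate interval in which regular values are dense. Since $u_1$ is interior to $J$, we can choose $t'$ with $a(t')\ne0$ such that $x_1-m_0(t')-\gamma^\top w_1$ is interior to $J$.

For $(t,w)$ near $(t',w_1)$, $|a(t)|$ is bounded below and the interval $m_0(t)+\gamma^\top w+J$ contains a fixed interval $V$ around $x_1$. These $(t,w)$ have positive measure. The integrated form of (16) and the bound on $\|\chi(x)\|$ then give
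$$
|\chi(x_1)|\lesssim\|\chi\|_{H^1(V)}\lesssim\|Av\|.\qquad∎
$$

Let $j=\lfloor(d+1)/2\rfloor+1$ and $\nu=d+4$. For $0<r\le1/2$, choose a smooth cutoff $\zeta_r$ that equals one within distance $r$ of $\mathcal X$, vanishes beyond distance $2r$, and satisfies $|\zeta_r^{(i)}|\lesssim r^{-i}$. Define
$$
v^r=(\zeta_r\phi,\psi,b),\qquad |v|_r=\|\zeta_r\phi\|_{C^{j+2}}+\|\psi\|_{C^{j+2}}+|b| .
$$

**Lemma 3.** *Uniformly in $r$ and $v$, $\;|v|_r\lesssim r^{-\nu}(\|Av\|+r^s\|v\|_{\mathbb H})$.*

*Proof.* Let $V'\subset V$ be intervals with lengths comparable to $r$. Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give, for $i<s$,
$$
\sup_V|\phi^{(i)}|^2\lesssim r^{-2i-1}\Big(\int_{V'}\phi^2+r^{2s}\|\phi\|_{H^s}^2\Big).\tag{17}
$$
Let $x'$ be within $2r$ of the predictor at some $(t',u',w')\in[0,\tau]\times\mathcal Z$. For every $(t,w)$ with $|t-t'|\le r$ and $|w-w'|\le r$, we may apply (17) with $x'\in V$ and $V'\subset m_0(t)+\gamma^\top w+J$. By C4, these $(t,w)$ have measure at least a multiple of $r^d$. Averaging over them gives
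$$
|\phi^{(i)}(x')|\lesssim r^{-i-(d+1)/2}\{\|\phi(x)\|+r^s\|\phi\|_{H^s}\}.
$$
Apply (17) to $\psi$ as well. The result follows from Leibniz's rule, Lemma 2 and the inequality $j+2+(d+1)/2\le\nu$. ∎

For a function $F$ on $D$, let
$$
\mathbb M_nF=\mathbb P_n\int F\,dM,\qquad \mathbb D_nF=\mathbb P_n\int FY\,dt-E\int FY\,dt .
$$

**Lemma 4.** *Let $X$ be a square integrable function of one subject's complete data, with values in a separable Hilbert space. Then $E|\mathbb P_nX-EX|^2\lesssim E|X|^2/n$. If $X$ is a centred random vector, $n^{1/2}\mathbb P_nX$ is asymptotically normal with variance $\operatorname{var}X+p^{-1}(1-p)\operatorname{var}\{(1-\delta)X\}$. Moreover,*
$$
\sup_{\|F\|_{C^j(D)}\le1}(|\mathbb M_nF|+|\mathbb D_nF|)=O_p(n^{-1/2}).
$$

*Proof.* Given the subcohort, $n\mathbb P_nX$ is a sum of independent terms: $\tilde n$ copies of $\delta X+(1-\delta)X/\hat p$ and $n-\tilde n$ copies of $\delta X$. Its mean is $nEX$. The first two statements follow by adding variances and applying the central limit theorem.

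Since $j>(d+1)/2$, the space $H^j(D)$ embeds in $C(D)$. The maps $F\mapsto\int F\,dM$ and $F\mapsto\int FY\,dt$ are therefore bounded random elements of its dual. The first statement, applied in that dual space, gives the last. ∎

### Proof of Theorem 2

(i) By Lemma 2, the map $Av\mapsto\ell(v)$ is well defined and bounded. The Riesz representation theorem gives $f$.

(ii) Put $\Delta=\theta_*-\tilde\theta$, which is bounded in $\mathbb H$. It suffices to treat one component of $\vartheta$.

*Step 1: consistency.* Comparing (4) at $\tilde\theta$ and at $\theta_*$ gives
$$
\|\tilde\lambda-\lambda\|^2\lesssim|\mathbb M_n(\tilde\lambda-\lambda)|+|\mathbb D_n\{(\tilde\lambda-\lambda)^2\}|.\tag{18}
$$
The functions $\lambda_\theta$, $\theta\in\Theta$, are bounded in $C^j(D)$. So $\|\tilde\lambda-\lambda\|=o_p(1)$ by Lemma 4.

By Theorem 1, any $\theta\in\Theta$ with $\|\lambda_\theta-\lambda\|=0$ has the true $m_0$ and $\gamma$, and the true link on $\mathcal X$. As $\mathcal X$ is a union of nondegenerate intervals, the derivatives of the links also agree there. Hence $\|A(\theta_*-\theta)\|=0$. Compactness of $\Theta$ now gives $\|A\Delta\|=o_p(1)$.

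*Step 2: local expansions.* Suppose that $|\Delta|_r$ is small and that the fitted and true predictors differ by less than $r$. Then, on $[0,\tau]\times\mathcal Z$, none of the functions below changes when $\tilde\theta$ is replaced by $\theta_*-\Delta^r$ and each direction $v$ by $v^r$. We use these replacements to extend the functions to $D$. We extend the reciprocal hazards by composing with a fixed smooth function that equals $1/y$ near the range of $\lambda$ on $[0,\tau]\times\mathcal Z$.

The function $\lambda_\theta$ involves one derivative of the link, and $A_\theta v$ involves two derivatives of the link and one of $v$. Since the true link is $C^{j+3}$, the chain rule and Taylor's formula give
$$
\begin{gathered}
\|\tilde\lambda-\lambda\|_{C^j}+\|1/\tilde\lambda-1/\lambda\|_{C^j}\lesssim|\Delta|_r,\qquad \|Av\|_{C^j}\lesssim|v|_r,\\
\|\tilde Av-Av\|_{C^j}+|\tilde\ell(v)-\ell(v)|\lesssim|\Delta|_r|v|_r,\\
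\|\lambda-\tilde\lambda-\tilde A\Delta\|_\infty+\|m-m_{\tilde\theta}-\dot m_{\tilde\theta}\Delta\|_\infty\lesssim|\Delta|_r^2 .
\end{gathered}\tag{19}
$$

*Step 3: rate of the initial estimator.* Let $\epsilon=\max(\|A\Delta\|,n^{-1/2})$ and $r=\epsilon^{1/s}$. Lemma 3 gives $|\Delta|_r\lesssim\epsilon^{1-\nu/s}$. By Lemma 2, the predictors differ by $O(\epsilon)=o_p(r)$. So (19) applies with probability tending to one, and
$$
\|\lambda-\tilde\lambda-A\Delta\|\lesssim\epsilon^{2-2\nu/s}=o_p(\epsilon).
$$
Together with (18), (19) and Lemma 4, this yields $\epsilon^2\le O_p(n^{-1/2})\,\epsilon^{1-\nu/s}$. Since $\epsilon\ge n^{-1/2}$, we conclude that
$$
\epsilon=O_p(Kn^{-1/2}),\qquad K=n^{\nu/(2s)} .
$$
By C5, $K^5=o(n^{1/2})$.

From now on take $r=n^{-1/(2s)}$, and define
$$
\langle v,v'\rangle_n=\langle Av,Av'\rangle+n^{-1}\langle v,v'\rangle_{\mathbb H}.
$$
Lemma 3 gives
$$
|v|_r\lesssim K\|v\|_n,\qquad |\Delta|_r=O_p(K^2n^{-1/2}).\tag{20}
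$$
The predictors differ by $O_p(Kn^{-1/2})=o_p(r)$, so (19) still applies. In particular, the truncation of $\tilde\lambda$ is inactive with probability tending to one.

*Step 4: the correction.* By (19), (20) and Lemma 4, uniformly in $v$ and $v'$,
$$
|B_n(v,v')-\langle v,v'\rangle_n|\le O_p(K^4n^{-1/2})\|v\|_n\|v'\|_n.\tag{21}
$$
In (5), substitute $dN-Y\tilde\lambda\,dt=dM+Y(\lambda-\tilde\lambda)dt$. Replacing $\mathbb M_n(\tilde Av/\tilde\lambda)$ by $\mathbb M_n(Av/\lambda)$ costs $O_p(n^{-1/2})|\Delta|_r|v|_r$. Replacing $\lambda-\tilde\lambda$ by $\tilde A\Delta$ costs $O(|\Delta|_r^2|v|_r)$. Hence, uniformly in $v$,
$$
B_n(\hat v-\Delta,v)=\mathbb M_n(Av/\lambda)-n^{-1}\langle\Delta,v\rangle_{\mathbb H}+O_p(K^5/n)\|v\|_n.\tag{22}
$$
The right side is $O_p(Kn^{-1/2})\|v\|_n$. Taking $v=\hat v-\Delta$ and using (21), we find
$$
\|\hat v-\Delta\|_n=O_p(Kn^{-1/2}).\tag{23}
$$

Let $v_n$ be the nonrandom minimizer of $\|Av-f\|^2+n^{-1}\|v\|_{\mathbb H}^2$. It satisfies $\langle v_n,v\rangle_n=\ell(v)$ for all $v$, and $\|v_n\|_n\le\|f\|$. Because $f$ lies in the closure of $A\mathbb H$, the minimum tends to zero. Thus
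$$
\|Av_n-f\|\to0,\qquad \|v_n\|_{\mathbb H}=o(n^{1/2}).\tag{24}
$$
Put $v=v_n$ in (22), and use (21), (23) and (24). This gives
$$
\ell(\hat v-\Delta)=\mathbb M_n(Av_n/\lambda)+o_p(n^{-1/2}).
$$
The variable $\eta_n=\int(Av_n/\lambda)\,dM$ is centred, and the martingale isometry gives $E(\eta_n-\eta)^2=\|Av_n-f\|^2\to0$. By Lemma 4, $\mathbb P_n\eta_n=\mathbb P_n\eta+o_p(n^{-1/2})$.

Finally, (19), (20) and (23) give
$$
\hat\vartheta-\vartheta=\ell(\hat v-\Delta)+O_p(K^4/n)=\mathbb P_n\eta+o_p(n^{-1/2}).
$$
Joint asymptotic normality follows from Lemma 4.

(iii) By (19)–(21), $B_n(\hat v_\ell-v_n,v)=O_p(K^4n^{-1/2})\|v\|_n$ uniformly in $v$. Hence
$$
|\hat v_\ell-v_n|_r=O_p(K^5n^{-1/2})=o_p(1).
$$
Also $|\Delta|_r|v_n|_r=o_p(1)$, so (19) shows that $\hat\eta-\eta_n=o_p(1)$ uniformly over the subjects. Since $E(\eta_n-\eta)^2\to0$, we obtain $\mathbb P_n|\hat\eta-\eta|^2=o_p(1)$. The claim follows from the Cauchy–Schwarz inequality and the law of large numbers, applied inside and outside the subcohort. ∎

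### Proof of Theorem 3

For $v\in\mathbb H$, the path $\theta_*+\varepsilon v$ has a smooth positive hazard when $|\varepsilon|$ is small. It is differentiable in quadratic mean, with score $S_v=\int(Av/\lambda)\,dM$ and information $\|Av\|^2$.

(i) We have $E(\eta S_v)=\langle f,Av\rangle=\ell(v)$, and $\eta$ lies in the closed span of these scores. As an integral with respect to $M$, it is orthogonal to the scores of the covariate and censoring distributions, which do not affect $\vartheta$. So $\eta$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Section 25.3).

(ii) By the Cauchy–Schwarz inequality, the bound $\|f\|^2$ is at least $\ell(v)^2/\|Av\|^2$. Take $v=(\phi_0,0,0)$. Since $\phi_0'=(k+h/a_0)\phi_0$, we get
$$
Av=\phi_0h^2(a/a_0-1),\qquad \ell(v)=\phi_0(x_1).
$$

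(iii) If $a\equiv a_0\neq0$, the direction in (ii) has $Av=0$ and $\ell(v)\ne0$. The law of the data is constant along its path while the target moves, which rules out regularity.

If $a\equiv0$, take $v=(\phi,0,0)$, so that $Av=-\phi h^2$. Let $\phi$ be a smooth bump with $0\le\phi\le1$, $\phi(x_1)=1$ and shrinking support. Since $\beta^\top Z$ has a bounded density, $\ell(v)^2/\|Av\|^2\to\infty$. By the convolution theorem (van der Vaart, 1998, Chapter 8), the limit law of a regular estimator would have normal convolution factors of arbitrarily large variance. No probability law has this property. ∎
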